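# Sparse Portfolio Selection via Fraction Thresholding with Arbitrary Convergent Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Peng, Zhang, Li and Wen proposed the IFPT and INFPT thresholding algorithms for sparse portfolio selection. For IFPT with fixed parameters, they proved that accumulation points, if any, are stationary for a penalized model. We prove that both algorithms converge for all data and all starting points, provided only that the steps are admissible, $\lambda_k\to\lambda\in(0,\infty)$ and $\eta_k\to\eta\in(0,\infty]$. The parameters may oscillate and may converge arbitrarily slowly. If the steps are not summable, the limit is stationary, and for $\eta=\infty$ it meets the budget and return constraints exactly. With rare random perturbations, the limit is almost surely a strict local minimizer, again for all data. The key fact is that the constrained model always has finitely many stationary points. Finally, the published adaptive algorithms converge if and only if their parameter sequence does, and we give data on which they cycle.

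**Keywords:** Sparse portfolio selection · Fraction function · IFPT algorithm · INFPT algorithm · Global convergence

**Mathematics Subject Classification:** 65K05 · 90C26 · 90C90

## 1 Introduction

The mean-variance model of Markowitz [1] chooses the portfolio of least variance among those with a given budget and expected return. Its solution typically holds nearly every asset, which is expensive. An $\ell_1$ penalty [2] reduces the number of holdings, but it is constant on the feasible set when short-selling is forbidden.

Cui et al. [3] therefore used the fraction function, also called the transformed $\ell_1$ penalty, with weight $\lambda$. They moved the two constraints into the objective with weight $\eta$ and derived two thresholding algorithms: IFPT, which allows short-selling, and INFPT, which does not. Their convergence theorem [3, Theorem 9] concerns IFPT with fixed $\lambda$ and $\eta$. It says that the objective decreases, that successive differences tend to zero, and that accumulation points are stationary for the penalized model. It does not show that an accumulation point exists, and such a point generally violates the constraints. It also does not cover INFPT or the adaptive choice of $\lambda$ used in [3].

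Several related results are known. Zhang and Xin [4] proved a similar theorem, with boundedness when $x^0=0$ and $\lambda$ is large. For a fixed objective, the Kurdyka–Łojasiewicz (KL) method gives convergence of bounded sequences [5], also under summable errors [6]. Growing penalty parameters are treated for convex problems in [7]. Xu, Li and Pong [8] give a KL analysis of a non-convex quadratic penalty method with general equality constraints, assuming level-boundedness. That assumption fails here whenever the number of assets exceeds the number of observations by more than two. Tao [9] gives both convergence theorems and counterexamples for the related variable-smoothing methods. For a class of penalties containing the fraction function, Bai et al. [10] obtain local minimizers under level-boundedness, strict complementarity and a strict saddle property. Adaptive thresholding is analysed under restricted isometry conditions in [11].

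In this paper we prove the following, assuming nothing about the data except that the constraints are feasible when they are imposed exactly.

- IFPT and INFPT converge whenever $\lambda_k\to\lambda\in(0,\infty)$ and $\eta_k\to\eta\in(0,\infty]$, with no monotonicity, summability or rate condition on these sequences (Theorem 2, our main result). This cannot follow from the KL property, because it fails for another semialgebraic penalty (Example 1).
- With $O(\log k)$ random perturbations in $k$ iterations, the limit is almost surely a strict local minimizer, even when saddle points are degenerate (Theorem 3).
- The adaptive algorithms of [3] converge exactly when $\lambda_k$ does (Theorem 4), and this can fail (Example 3).

Some of our tools are known. Lemma 2 is a form of the boundedness theorem for relaxed projections [12, 13, 14]. Lemma 3 is a quantitative version of a Lyapunov argument from stochastic approximation [15, 16]. The use of the Moreau envelope as a Lyapunov function comes from [17], occasional random perturbations from [18], and expanding restarts from [19]. The closest precedents for our finiteness theorem concern unconstrained problems: finiteness of the local minimizers for the $\ell_p$ penalty [20], and exclusion of continua of stationary points for $p$-shrinkage [21].

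Section 2 presents the models, and Section 3 shows that their stationary sets are finite. Section 4 analyses the algorithms. Section 5 gives examples that limit further improvement, and Section 6 concludes.

## 2 Sparse portfolio selection models

### 2.1 The constrained and the penalized model

Let $R\in\mathbb R^{T\times n}$ be the matrix of returns, $\mu$ the mean return vector and $\beta$ the target return. Let $e_m\in\mathbb R^m$ be the vector of ones. For a fixed $a>0$, put $A=(\mu,e_n)^\top$, $b=(\beta,1)^\top$ and
$$f(x)=\frac1T\|Rx-\beta e_T\|^2,\qquad P_a(x)=\sum_{i=1}^n\frac{a|x_i|}{1+a|x_i|}.$$
Let $X=\mathbb R^n$ if short-selling is allowed and $X=\mathbb R^n_+$ otherwise. The penalized model is
$$(FP_{a,\lambda,\eta})\qquad \min_{x\in X}\ C_{\lambda,\eta}(x)=f(x)+\lambda P_a(x)+\eta\|Ax-b\|^2 .$$
The constrained model, which we regard as the case $\eta=\infty$, is
$$(FP_{a,\lambda})\qquad \min_{x\in D}\ F(x)=f(x)+\lambda P_a(x),\qquad D=\{x\in X:Ax=b\}.$$
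Whenever $\eta=\infty$, we assume $D\ne\emptyset$.

### 2.2 Stationary points

We have $P_a=a\|\cdot\|_1-H$, where $H$ is convex and $\nabla H$ is $2a^2$-Lipschitz. Put $\partial P_a(x)=a\,\partial\|\cdot\|_1(x)-\nabla H(x)$. Thus $\xi\in\partial P_a(x)$ means that $\xi_i=a\,\mathrm{sign}(x_i)/(1+a|x_i|)^2$ when $x_i\ne0$, and $|\xi_i|\le a$ when $x_i=0$. For such $\xi$,
$$P_a(z)\ge P_a(x)+\langle\xi,z-x\rangle-a^2\|z-x\|^2. \tag{1}$$

Write $\mathcal P_X$ for the projection onto $X$ and $\mathcal N_X$ for its normal cone. A point $x\in X$ is *stationary* if
$$0\in\nabla f(x)+\lambda\,\partial P_a(x)+\mathcal N_X(x)+A^\top\nu . \tag{2}$$
Here $\nu=2\eta(Ax-b)$ if $\eta<\infty$. If $\eta=\infty$, then $\nu$ is arbitrary and we also require $Ax=b$. The set of stationary points is denoted by $Z_{\lambda,\eta}$. It contains all local minimizers, since the constraints are polyhedral.

Below, $c$ and $C$ denote positive constants that may change from line to line. We use two standard facts.

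- **Hoffman's bound** [22]. If a polyhedron $O$ meets $\{Ax=b\}$, then $\mathrm{dist}(x,O\cap\{Ax=b\})\le C\|Ax-b\|$ for all $x\in O$.
- **Power growth** [23]. A positive semialgebraic function on $(0,1)$ is at least $t^N$ for some $N$ and all small $t$.

## 3 Properties of the problems $(FP_{a,\lambda})$ and $(FP_{a,\lambda,\eta})$

In this section we show that stationary points are always finite in number. The idea is to bound the residual over all *complex* solutions of the stationarity equations.

**Theorem 1** (Finiteness). *Let $M,A$ be arbitrary real matrices with $n$ columns, let $y,b$ be real vectors, and let $\lambda>0$. Then $\|Mx-y\|^2+\lambda P_a(x)$ has finitely many stationary points on $\{x\in X:Ax=b\}$.*

*Proof.* It suffices to fix a nonempty support and the signs on it. On this support, make the affine change of variables $u_i=1+a|x_i|>0$. Then
$$Mx-y=\tilde Mu-\tilde y,\qquad Ax-b=\tilde Au-\tilde b,\qquad P_a(x)=\sum_i(1-1/u_i),$$
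with real $\tilde M,\tilde A,\tilde y,\tilde b$. Stationarity implies
$$2\tilde M^\top(\tilde Mu-\tilde y)+\lambda u^{-2}+\tilde A^\top\nu=0,\qquad \tilde Au=\tilde b, \tag{3}$$
where $u^{-2}=(u_i^{-2})_i$. Let $\Omega$ be the set of complex solutions $(u,\nu)$ of (3) with all $u_i\ne0$.

We claim that $\tilde Mu$ is bounded on $\Omega$. Given a solution, let $I=\{i:|u_i|\ge1\}$. The vector $\tilde A_Iu_I=\tilde b-\tilde A_{I^c}u_{I^c}$ is bounded independently of the solution. Using the pseudoinverse, define $v$ by $v_I=u_I-\tilde A_I^+\tilde A_Iu_I$ and $v_{I^c}=0$. There are finitely many sets $I$, so
$$\tilde Av=0,\qquad\|u-v\|\le C,$$
with $C$ independent of the solution. Multiply the first equation of (3) by the conjugate transpose $v^*$. Since $\tilde A$ is real, the multiplier disappears:
$$2(\tilde Mv)^*(\tilde Mu-\tilde y)=-\lambda\sum_{i\in I}\frac{\bar v_i}{u_i^2}.$$
The right side has modulus at most $\lambda n(1+C)$. On the left, $\tilde Mv$ differs from $\tilde Mu-\tilde y$ by a bounded vector. Hence $\|\tilde Mu-\tilde y\|^2\le C(1+\|\tilde Mu-\tilde y\|)$, which proves the claim.

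By Chevalley's theorem, the image of a complex constructible set under a polynomial map is constructible. Each coordinate of $\tilde Mu$ therefore maps $\Omega$ onto a finite or cofinite subset of $\mathbb C$. This subset is bounded, so it is finite. Thus $\tilde Mu$ takes finitely many values on $\Omega$.

Finally, let $u,u'$ be positive real solutions with $\tilde Mu=\tilde Mu'$. Subtracting their equations and multiplying by $(u-u')^\top$ gives
$$\sum_i(u_i-u_i')\big(u_i^{-2}-(u_i')^{-2}\big)=0.$$
Since $t^{-2}$ is strictly decreasing for $t>0$, we get $u=u'$. ∎

**Corollary 1.** *For $\lambda>0$ and $\eta\in(0,\infty]$, the set $Z_{\lambda,\eta}$ is finite and every local minimizer is strict.*

*Proof.* For $\eta=\infty$, apply Theorem 1 directly. For $\eta<\infty$, apply it without constraints, stacking $R/\sqrt T$ and $\sqrt\eta A$ to form $M$. A non-strict local minimizer would be a limit of other local minimizers, which finiteness excludes. ∎

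## 4 Algorithms for solving the problems $(FP_{a,\lambda})$ and $(FP_{a,\lambda,\eta})$

### 4.1 IFPT and INFPT with variable parameters

Given $x^0\in X$ and parameters $\lambda_k\ge0$, $\eta_k>0$ and $\varphi_k>0$, consider
$$x^{k+1}\in\arg\min_{x\in X}\big\{\|x-B_k(x^k)\|^2+\lambda_k\varphi_kP_a(x)\big\}, \tag{4}$$
where
$$B_k(x)=x+\frac{\varphi_k}{T}R^\top(\beta e_T-Rx)+\varphi_k\eta_kA^\top(b-Ax).$$
This is IFPT for $X=\mathbb R^n$ and INFPT for $X=\mathbb R^n_+$. A closed form for the step is given in [3].

Put $L_k=\frac1T\|R\|^2+\eta_k\|A\|^2$. Throughout, the steps are *admissible*: for some $\theta\in(0,\frac12]$ and all $k$,
$$\varphi_k\big(L_k+\min\{L_k,\lambda_ka^2\}\big)\le2-2\theta. \tag{5}$$
This holds if $\sup_k\varphi_kL_k<1$, which is the range used in [3]. We write
$$\Delta_k=x^{k+1}-x^k,\qquad s_k=\varphi_k/2,\qquad w_k=\varphi_k\eta_k.$$

**Lemma 1.** *There are $\xi^{k+1}\in\partial P_a(x^{k+1})$ and $v^{k+1}\in\mathcal N_X(x^{k+1})$ with*
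$$\Delta_k=-w_kA^\top(Ax^k-b)-s_k\big(\nabla f(x^k)+\lambda_k\xi^{k+1}\big)-v^{k+1}. \tag{6}$$
*Each coordinate of $x^{k+1}$ equals that of $B_k(x^k)$ times a number in $[0,1]$. Moreover,*
$$\|x^{k+1}-\mathcal P_XB_k(x^k)\|_\infty\le a\lambda_ks_k, \tag{7}$$
$$C_{\lambda_k,\eta_k}(x^{k+1})\le C_{\lambda_k,\eta_k}(x^k)-\theta\|\Delta_k\|^2/\varphi_k. \tag{8}$$

*Proof.* Equation (6) is the optimality condition for (4). Reading it coordinatewise gives the next assertion and (7).

The function $q_k=f+\eta_k\|A\cdot-b\|^2$ satisfies
$$q_k(x^{k+1})\le q_k(x^k)+\langle\nabla q_k(x^k),\Delta_k\rangle+L_k\|\Delta_k\|^2.$$
Comparing $x^{k+1}$ with $x^k$ in (4) then shows that $C_{\lambda_k,\eta_k}$ drops by at least $(1/\varphi_k-L_k)\|\Delta_k\|^2$. Alternatively, (1), (6) and $\langle v^{k+1},\Delta_k\rangle\ge0$ show that it drops by at least $(2/\varphi_k-L_k-\lambda_ka^2)\|\Delta_k\|^2$. By (5), one of the two coefficients is at least $\theta/\varphi_k$. ∎

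Since $P_a$ is bounded, descent does not bound the iterates. The next lemma does.

**Lemma 2.** *Every bounded subset of $X$ lies in a compact convex set $K\subset X$ that is mapped into itself by every step (4) satisfying (5).*

*Proof.* First fix finitely many pairs $(h,\gamma)\in\mathbb R^n\times\mathbb R$ with $\|h\|=1$ and $|\gamma|\le\bar\gamma$. Consider the relaxed projections
$$x\mapsto x'=x-t(\langle h,x\rangle-\gamma)h,\qquad 0\le t\le2-2\theta. \tag{9}$$
Let $V$ range over the subspaces spanned by subsets of the vectors $h$, including $\{0\}$. Let $\sigma>0$ be the least nonzero value of $\mathrm{dist}(h,V)$. Put $\kappa_0=0$, and choose successively $r_d>0$ and $\kappa_{d+1}$ such that
$$2\theta r^2-2\bar\gamma r\ge\kappa_d\ \text{ for all } r\ge r_d,\qquad \sigma\sqrt{\kappa_{d+1}-\kappa_d}>\sqrt{\kappa_d}+\bar\gamma+r_d.$$
The function
$$W(x)=\max_V\{\mathrm{dist}(x,V)^2+\kappa_{\dim V}\}$$
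is convex and at least $\|x\|^2$. We show that $W(x')\le W(x)$.

Let $V$, of dimension $d$, attain the maximum at $x'$. If $h\in V$, then $\mathrm{dist}(x,V)=\mathrm{dist}(x',V)$ and we are done. Otherwise let $m$ be the component of $h$ orthogonal to $V$. Comparing $V$ with $\{0\}$ and with $V+\mathbb Rh$ gives
$$\|\mathcal P_Vx'\|\le\sqrt{\kappa_d},\qquad|\langle m,x'\rangle|\ge\sigma\sqrt{\kappa_{d+1}-\kappa_d}.$$
Put $r=\langle h,x\rangle-\gamma$. The number $(1-t)r=\langle h,x'\rangle-\gamma$ differs from $\langle m,x'\rangle$ by at most $\sqrt{\kappa_d}+\bar\gamma$. So it has the sign of $\langle m,x'\rangle$ and modulus greater than $r_d$. In particular $t\ne1$.

- If $t<1$, then $r\langle m,x'\rangle>0$. Since $x=x'+trh$, we get $\mathrm{dist}(x,V)\ge\mathrm{dist}(x',V)$.
- If $t>1$, then $|r|\ge r_d$, and $\|x\|^2-\|x'\|^2=t\big((2-t)r^2+2\gamma r\big)\ge\kappa_d$. Hence $W(x)\ge\|x'\|^2+\kappa_d\ge W(x')$.

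Now let $Q$ be $R^\top R/T$ or $A^\top A$, and let $x_Q$ minimize $f$ or $\|Ax-b\|^2$, respectively. The map $B_k$ is a convex combination of the maps
$$x\mapsto x-\varphi_kL_k\|Q\|^{-1}Q(x-x_Q),\qquad Q\neq0 .$$
Each of these is a composition of maps (9), where $h$ runs through an orthonormal eigenbasis of $Q$ and $\gamma=\langle h,x_Q\rangle$. By Lemma 1, thresholding is a composition of maps (9) with coordinate vectors $h$ and $\gamma=0$. These finitely many pairs do not depend on $k$. So we may take $K=X\cap\{W\le C\}$ with $C$ large. ∎

### 4.2 A convergence principle

When the parameters oscillate, the objective need not decrease. We replace monotonicity by an approximate descent property over whole segments.

Fix a compact set $K$, a finite set $Z\subset K$, a Lipschitz function $E$ on $K$, and constants $c_0>0$, $C_0\ge1$ and $N\ge1$. Put $\delta(x)=\min\{1,\mathrm{dist}(x,Z)\}$.

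**Definition 1.** A finite or infinite list of points $x^j\in K$ with weights $s_j\in[0,C_0]$ is an *$\varepsilon$-chain* if, for all indices $k<l$,
$$E(x^l)\le E(x^k)-c_0\Gamma_{k,l}+\varepsilon(1+S_{k,l}),\qquad\|x^l-x^k\|\le\varepsilon+C_0S_{k,l},$$
where
$$S_{k,l}=\sum_{j=k}^{l-1}s_j,\qquad\Gamma_{k,l}=\sum_{j=k}^{l-1}\big(s_j\delta(x^{j+1})^N+\|x^{j+1}-x^j\|^2\big).$$
An index $k$ is a *visit* to $z\in Z$ if $\|x^k-z\|\le u$, where $u=(2\varepsilon/c_0)^{1/N}$.

**Lemma 3.** *There are $c_1,C_1,r_0>0$ such that (a) and (b) hold for all small $\varepsilon$, all $\varepsilon$-chains, and all $k<l$ with no visit strictly between them.*

*(a) $E(x^l)\le E(x^k)+C_1\varepsilon$ and $S_{k,l}\le C_1/\varepsilon$.*

*(b) Let $(C_1u)^{1/(N+1)}\le r\le r_0$. Suppose that $k$ is a visit to $z$ and that $\|x^j-z\|\ge3r$ for some $j\in(k,l]$. Then $E(x^l)\le E(z)-c_1r^{N+1}$. If also $l$ is a visit to $z'$, then $E(z')<E(z)$.*

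*(c) Suppose that an infinite list has $\sum s_j=\infty$ and has, for every $\varepsilon>0$, a tail that is an $\varepsilon$-chain. Then it converges to a point of $Z$.*

*Proof.* (a) For $k\le j\le l-2$ we have $c_0\delta(x^{j+1})^N\ge2\varepsilon$. Hence $\varepsilon S_{k,l}\le\frac{c_0}2\Gamma_{k,l}+C_0\varepsilon$, and so
$$E(x^l)\le E(x^k)-\tfrac{c_0}{2}\Gamma_{k,l}+(1+C_0)\varepsilon. \tag{10}$$
Since $E$ is bounded, so is $\Gamma_{k,l}$. Both assertions follow.

(b) Choose $r_0\le1$ so that distinct points of $Z$ are more than $7r_0$ apart. Since $\varepsilon\le c_0u/2$, taking $C_1$ large makes both $u$ and $\varepsilon$ arbitrarily small multiples of $r^{N+1}$. We claim that $\Gamma_{k,l}\ge r^{N+1}/C_0$.

This is clear if some step has length at least $r$. Otherwise, let $j_2>k$ be the first index at distance at least $3r$ from $z$. Let $j_1$ be the last earlier index at distance at most $r$. For $j_1<j\le j_2$ we have $r<\|x^j-z\|<4r$, so $\delta(x^j)\ge r$. Also $2r\le\varepsilon+C_0S_{j_1,j_2}$, so $S_{j_1,j_2}\ge r/C_0$. This proves the claim.

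Now (10) and the Lipschitz continuity of $E$ give (b), with $c_1=c_0/(4C_0)$ and $C_1$ large.

(c) Fix $r\le r_0$, and take a tail that is an $\varepsilon$-chain with $\varepsilon$ small enough for (b). By (a), it has infinitely many visits. Between consecutive visits, either the chain stays within $3r$ of one point of $Z$ and returns to it, or the value of $E$ at the visited point strictly drops. The second alternative occurs finitely often. So the chain eventually stays within $3r$ of a single point of $Z$. Let $r\to0$. ∎

### 4.3 Convergence of the IFPT and INFPT algorithms

In Lemma 4 we assume that $\lambda_k\to\lambda\in(0,\infty)$ and $\eta_k\to\eta\in(0,\infty]$, and we put $Z=Z_{\lambda,\eta}$. For a run of (4) that starts from a point $x^p$ at index $p$, define
$$\omega=\begin{cases}\sup_{k\ge p}\big(|\lambda_k-\lambda|+|\eta_k-\eta|\big),&\eta<\infty,\\[2pt] \sup_{k\ge p}\big(|\lambda_k-\lambda|+1/\eta_k\big)+\mathrm{dist}(x^p,D),&\eta=\infty.\end{cases}$$

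If $\eta<\infty$, let $E=C_{\lambda,\eta}$. If $\eta=\infty$, let $\pi$ be the projection onto $\{Ax=b\}$, put $\gamma=\lambda a^2+1$, and let
$$E(x)=\min_{z\in D}\big\{F(z)+\gamma\|z-\pi x\|^2\big\}. \tag{11}$$
By (1), the problem in (11) is strongly convex. Its minimizer $J(x)$ is therefore unique and Lipschitz in $x$. In both cases $E$ is Lipschitz on bounded sets.

**Lemma 4.** *Let $K\subset X$ be compact and contain $Z$. There are constants $c_0,C_0,N,C$ such that every run of (4) inside $K$ is an $\varepsilon$-chain whenever $\varepsilon$ is small and $\varepsilon\ge C\omega$.*

*Proof.* If $\eta<\infty$, let $g(x)$ be the distance from $0$ to the set in (2). If $\eta=\infty$, let $g(x)=\|x-J(x)\|$. In both cases $g$ is lower semicontinuous and semialgebraic on $X$, and its zero set is $Z$. For a large radius $\varrho$, the function
$$t\mapsto\min\{g(x)^2:x\in X,\ \|x\|\le\varrho,\ \delta(x)\ge t\}$$
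is positive, nondecreasing and semialgebraic on $(0,1]$. Power growth gives
$$g(x)^2\ge c\,\delta(x)^N\qquad(x\in K). \tag{12}$$

*Case $\eta<\infty$.* The steps $\varphi_k$ are bounded, and (7) gives
$$\|\Delta_k\|\le Cs_k. \tag{13}$$
The function $E-C_{\lambda_k,\eta_k}$ is $C\omega$-Lipschitz on $K$. So (8) and (13) give
$$E(x^{k+1})-E(x^k)\le-\theta\|\Delta_k\|^2/\varphi_k+C\omega s_k.$$
By (6) and $\varphi_kL_k\le2$, we have $g(x^{k+1})\le6\|\Delta_k\|/\varphi_k+C\omega$. Therefore
$$E(x^{k+1})-E(x^k)\le-c\big(s_kg(x^{k+1})^2+\|\Delta_k\|^2\big)+C\omega s_k.$$
Summing, and using (12) and (13), proves the lemma in this case.

*Case $\eta=\infty$, Step 1: approach to $D$.* Let $d_k=\mathrm{dist}(x^k,D)=\|x^k-\bar x\|$ with $\bar x\in D$. Since $w_k\|A\|^2\le2-2\theta$, Hoffman's bound gives
$$\|x^k-w_kA^\top(Ax^k-b)-\bar x\|^2\le d_k^2-2\theta w_k\|Ax^k-b\|^2\le(1-cw_k)^2d_k^2,$$
where $c$ is chosen so that $cw_k\le1$. By (7), $x^{k+1}$ lies within $Cs_k$ of $\mathcal P_X(x^k-w_kA^\top(Ax^k-b))$. Hence
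$$d_{k+1}\le(1-cw_k)d_k+Cs_k,\qquad\|\Delta_k\|\le C(w_kd_k+s_k). \tag{14}$$
Summing the first inequality and inserting the result in the second gives
$$\sum_{j=k}^{l-1}\|\Delta_j\|\le C(d_k+S_{k,l}). \tag{15}$$
Since $s_k=w_k/(2\eta_k)$, induction in (14) also shows that $d_k$, $s_k$ and $\|\Delta_k\|$ are at most $C\omega$ for all $k\ge p$.

*Step 2: a nearby feasible point with compatible signs.* Let $O\subset X$ be the closure of the set of vectors with the same sign pattern as $x^{k+1}$. There are finitely many such cones, and each image $AO$ is closed. Since $\mathrm{dist}(b,AO)\le C\omega$, we have $b\in AO$ when $\omega$ is small. Hoffman's bound then gives $y\in O\cap D$ with $\|y-x^{k+1}\|\le C\omega$.

Because $y\in O$,
$$\partial\|\cdot\|_1(x^{k+1})\subset\partial\|\cdot\|_1(y),\qquad\mathcal N_X(x^{k+1})\subset\mathcal N_X(y). \tag{16}$$
In particular, $\nabla f(x^k)+\lambda_k\xi^{k+1}$ lies within $C\omega$ of some $h\in\nabla f(y)+\lambda\,\partial P_a(y)$.

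*Step 3: descent of $E$.* Let $z=J(x^k)$. Use $z$ as a competitor in (11) at $x^{k+1}$. Since $\pi x^{k+1}-z\in\ker A$,
$$E(x^{k+1})-E(x^k)\le2\gamma\langle\pi x^{k+1}-z,\Delta_k\rangle\le2\gamma\langle y-z,\Delta_k\rangle+C\omega\|\Delta_k\|.$$
We have $A(y-z)=0$, and $\langle y-z,v^{k+1}\rangle\ge0$ by (16). So (6) gives
$$\langle y-z,\Delta_k\rangle\le-s_k\langle y-z,h\rangle+C\omega s_k.$$
Next, $\|y-\pi x^k\|\le C\omega$, so the minimality of $z$ gives $F(y)-F(z)\ge\gamma\|y-z\|^2-C\omega$. By (1) and the Lipschitz continuity of $J$,
$$\langle y-z,h\rangle\ge F(y)-F(z)-\lambda a^2\|y-z\|^2\ge\|y-z\|^2-C\omega\ge g(x^{k+1})^2-C\omega.$$
Together, these estimates yield
$$E(x^{k+1})-E(x^k)\le-2\gamma s_kg(x^{k+1})^2+C\omega(s_k+\|\Delta_k\|).$$
Since $\|\Delta_k\|^2\le C\omega\|\Delta_k\|$, we may also subtract $\|\Delta_k\|^2$ on the right after enlarging $C$. Summing, and using (12) and (15), completes the proof. ∎

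We can now prove the main result. Its last part concerns the power schedule
$$\lambda_k=\lambda>0,\qquad\eta_k=\eta_0(k+1)^\alpha\ \ (0\le\alpha<1),\qquad\inf_k\varphi_kL_k>0. \tag{17}$$

**Theorem 2** (Convergence of IFPT and INFPT). *Let the data and $x^0\in X$ be arbitrary, and let $\{x^k\}$ be generated by (4) with steps satisfying (5).*

1. *The sequence $\{x^k\}$ is bounded, whether or not the parameters converge.*
2. *If $\lambda_k\to\lambda\in(0,\infty)$ and $\eta_k\to\eta\in(0,\infty]$, then the whole sequence converges to a point $x^*$.*
3. *If in addition $\sum_k\varphi_k=\infty$, then $x^*\in Z_{\lambda,\eta}$. In particular, for $\eta=\infty$ the limit satisfies $Ax^*=b$ and is stationary for $(FP_{a,\lambda})$.*
4. *Under (17), there is $\kappa>0$ with $\|x^k-x^*\|=O(k^{-\kappa})$. If $\alpha>0$, then also $\|Ax^k-b\|=O(k^{-\alpha})$.*

*Proof.* Part 1 follows from Lemma 2.

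For parts 2 and 3, suppose first that $\sum\varphi_k<\infty$. Then (13) or (15) gives $\sum\|\Delta_k\|<\infty$; neither estimate required $\omega$ to be small. Now suppose that $\sum\varphi_k=\infty$. If $\eta=\infty$, then $\sum w_k=\infty$ and $s_k/w_k\to0$, so (14) gives $d_k\to0$. Thus, for finite or infinite $\eta$, the quantity $\omega$ of the tail from $p$ tends to zero as $p\to\infty$. Corollary 1, Lemma 4 and Lemma 3(c) give convergence to a point of $Z$.

For part 4, fix $\tau\in(0,1-\alpha)$, with $\tau<\alpha$ if $\alpha>0$. When $\alpha>0$ we have $\inf w_k>0$, so (14) gives
$$d_k\le(1-c)^{k-p}d_p+Cp^{-\alpha}\qquad(k\ge p\ge1). \tag{18}$$
Taking $p=\lceil k/2\rceil$ shows that $d_k=O(k^{-\alpha})$.

For every $\alpha\in[0,1)$ and large $p$, the tail from $p$ is therefore a $p^{-\tau}$-chain, and all its visits are to $x^*$. Since $S_{p,2p}\ge cp^{1-\alpha}>C_1p^\tau$, Lemma 3(a) gives a visit before $2p$ and infinitely many later ones. Put $r=(C_1u)^{1/(N+1)}$. By Lemma 3(b), the chain stays within $3r$ of $x^*$ after its first visit. Hence $\|x^k-x^*\|\le Cp^{-\tau/(N(N+1))}$ for all $k\ge2p$. ∎

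If $\eta<\infty$ and $\varphi_k\to\varphi>0$, we may pass to the limit in (4). Then $x^*$ is also a fixed point of the limiting step, which is the form of stationarity used in [3, Theorem 9].

### 4.4 Convergence to a strict local minimizer

A stationary limit may be a saddle point. To exclude this, run (4) with the schedule (17) and modify it only at the indices $2^j$, $j\ge3$. Call the point produced at index $2^j$ by (4) $y^j$, and continue instead from
$$x^{2^j}=\begin{cases}\mathcal P_X(y^j+\sigma_j\zeta^j),&\|y^j\|\le m_j,\\ x^0\quad\text{(a restart)},&\|y^j\|>m_j.\end{cases} \tag{19}$$
Here $\sigma_j=1/\log j$, and the $\zeta^j$ are independent and uniform in the unit ball. The number $m_j$ is an arbitrary positive constant plus the number of earlier restarts.

**Theorem 3.** *For all data and every $x^0\in X$, the modified sequence has finitely many restarts and converges. Almost surely, its limit is a strict local minimizer of $(FP_{a,\lambda})$ if $\alpha>0$, and of $(FP_{a,\lambda,\eta_0})$ if $\alpha=0$.*

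*Proof.* If $\alpha=0$, read $D$ as $X$ and $F$ as $C_{\lambda,\eta_0}$. In both cases $E\le F$ on $D$, with equality on $Z$.

Call the run from $x^{2^j}$ to $y^{j+1}$ *stage $j$*. Each half of it has weight at least $c\,2^{(1-\alpha)j}$. Take $\tau$ as in the proof of Theorem 2. Then (18), Lemma 4 and Lemma 3(a) give the following.

$(*)$ For any fixed compact set and all large $j$, if stage $j$ lies in that set, then its second half is a $2^{-\tau j}$-chain and contains a visit.

*Step 1: boundedness.* By Lemma 2, choose an invariant set $K_1$ containing $x^0$ and all points of $X$ within distance $1$ of $Z$. Choose an invariant set $K_2$ containing all points of $X$ within distance $1$ of $K_1$. By $(*)$, a late stage that starts in $K_2$ enters $K_1$, and hence ends in $K_1$. The next stage then starts in $K_2$.

If there were infinitely many restarts, all $y^j$ after a late restart would therefore lie in $K_1$. Since $m_j\to\infty$, restarts would then cease, a contradiction. So there are finitely many restarts, and $\{y^j\}$ is bounded. Lemma 2 and $(*)$ now show that all late stages lie in the deterministic set $K_2$.

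*Step 2: convergence.* We have $\mathrm{dist}(x^{2^j},D)\le\sigma_j+\mathrm{dist}(y^j,D)\to0$. So, given $\varepsilon>0$, every late stage is an $\varepsilon$-chain of weight at least $1$, and $\sigma_j\le\varepsilon$.

Insert each move $y^j\to x^{2^j}$ as a step of weight zero. A late segment of total weight $S$ meets at most $2+S$ stages. Adding the inequalities of Definition 1 over these stages and the inserted steps shows that the tail is a $C\varepsilon$-chain, with $C_0+1$ in place of $C_0$. By Lemma 3(c), it converges to a point of $Z$.

*Step 3: escape.* Fix $z\in Z$ that is not a local minimizer. By power growth, there is $N'$ such that, for small $t$,
$$\min\{F(x):x\in D,\ \|x-z\|\le t\}\le F(z)-t^{N'}. \tag{20}$$
Put
$$\ell_j=j^{-1/n},\qquad r_j=\ell_j^{1/(2N(N+1))},\qquad h_j=c_1r_j^{N+1}.$$
Then $\ell_j^{1/N}=o(h_j)$. Also $\ell_j$, $r_j$ and $h_j$ decay faster than every power of $\sigma_j$, but more slowly than every exponential in $j$.

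On the event $\{x^k\to z\}$, for all large $j$ there is $z^j\in X$ with
$$\|z^j-y^j\|\le\sigma_j/2,\qquad\mathrm{dist}(z^j,D)\le\ell_j,\qquad E(z^j)\le E(z)-h_j.$$
Indeed, if $\|y^j-z\|<3r_j$, use (20) with $t=\sigma_j/4$. Otherwise take $z^j=y^j$. Its distance to $D$ is controlled by (18). The bound on $E$ follows from $(*)$ and Lemma 3(b), applied from the last visit in the second half of stage $j-1$.

Given the past, $y^j+\sigma_j\zeta^j$ falls within $\ell_j$ of $z^j$ with probability $(\ell_j/\sigma_j)^n\ge1/j$. In that case its projection onto $X$ does too, and for large $j$ the event
$$G_j=\big\{\mathrm{dist}(x^{2^j},D)\le2\ell_j,\ \ E(x^{2^j})\le E(z)-h_j/2\big\}$$
occurs. Lévy's conditional Borel–Cantelli lemma says that adapted events occur infinitely often, almost surely, on the set where their conditional probabilities have infinite sum. So $G_j$ occurs infinitely often almost surely on $\{x^k\to z\}$.

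Suppose that $x^k\to z$ and that $G_j$ occurs with $j$ large. By Lemma 4, stage $j$ is a $C\ell_j$-chain. By Lemma 3(a), it has a first visit $l$, and
$$E(x^l)\le E(z)-h_j/2+C\ell_j.$$
This visit is to $z$, so also $E(x^l)\ge E(z)-C\ell_j^{1/N}$. These bounds are incompatible for large $j$. Hence $\{x^k\to z\}$ has probability zero. Corollary 1 completes the proof. ∎

### 4.5 The adaptive choice of $\lambda$

Algorithms 1 and 2 of [3] fix $\eta$, a sparsity level $1\le r<n$, and a step $\varphi<1/L$, where $L=\frac1T\|R\|^2+\eta\|A\|^2$. Then $B_k=B$ does not depend on $k$. Let $t_i^k$ be the $i$-th largest modulus among the entries of $\mathcal P_XB(x^k)$. The rule is
$$\lambda_k=\begin{cases}2t_{r+1}^k/(a\varphi),&t_{r+1}^k\le1/(2a),\\[2pt] (2at_r^k+1)^2/(4a^2\varphi),&t_{r+1}^k>1/(2a).\end{cases} \tag{21}$$
The resulting threshold is $t^k_{r+1}$ in the first branch and $t^k_r$ in the second. As in [3], entries at or below the threshold are set to zero.

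**Theorem 4.** *Under (21), the sequence $\{x^k\}$ is bounded. It converges if and only if $\{\lambda_k\}$ converges.*

*Proof.* By Theorem 2, $\{x^k\}$ is bounded, and hence so is $\{\lambda_k\}$. The same theorem gives convergence if $\lambda_k\to\lambda>0$.

Suppose that $\lambda_k\to0$. Write $f(x)+\eta\|Ax-b\|^2=\|Mx-y\|^2$, and let $\bar y$ be the projection of $y$ onto the closed cone $MX$. This quadratic is minimized over $X$ exactly on $D'=\{x\in X:Mx=\bar y\}$, and $\mathcal P_XB$ fixes every point of $D'$. Since $B(x)-B(\bar x)=(I-\varphi M^\top M)(x-\bar x)$, the argument for the first inequality in (14) gives $\mathrm{dist}(x^k,D')\to0$. Therefore
$$M^\top(Mx^k-y)\to\bar g:=M^\top(\bar y-y).$$

If $X=\mathbb R^n$, then $\bar g=0$. If $X=\mathbb R^n_+$, then $\bar g\ge0$, and every coordinate with $\bar g_i>0$ vanishes on $D'$. For large $k$, such a coordinate satisfies $x_i^{k+1}\le\max\{0,x_i^k-\varphi\bar g_i/2\}$, so it is eventually zero. Delete these coordinates.

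The remaining iteration has the form (6), with $f=0$, regularization weight $1$, constraint $Mx=\bar y$, $w_k=\varphi$ and $s_k=\varphi\lambda_k/2$. Our proof for $\eta=\infty$ used no special form of $A$ or $b$, and it allows $s_k=0$ if $1/\eta_k$ is read as $2s_k/w_k$. Hence $\{x^k\}$ converges.

Conversely, suppose that $\{x^k\}$ converges, so that $t_i^k\to t_i$. The two formulas in (21) agree when $t_r=t_{r+1}=1/(2a)$. So $\{\lambda_k\}$ can fail to converge only if $t_r>t_{r+1}=1/(2a)$ and both branches occur infinitely often. By (7), the first branch then produces $r$ entries bounded away from zero. The second produces at most $r-1$ nonzero entries. This contradicts the convergence of $\{x^k\}$. ∎

## 5 Examples

The following examples show where the results of Section 4 stop.

**Example 1** (The KL property is not enough). Replace $P_a$ by the minimax concave penalty, equal to $2|x|-x^2$ for $|x|\le1$ and to $1$ otherwise. Take $n=1$, the loss $(x-1)^2$, and $\varphi=1/2$. Put
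$$t_k=\tfrac12+\tfrac18\sin\log(k+1),\qquad\lambda_k=2-t_k/t_{k+1}.$$
Then $\lambda_k\in(0,2)$ and $\lambda_k\to1$. Each subproblem (4) is strictly convex. On $(0,1)$ its optimality condition is $(2-\lambda_k)(1-x^{k+1})=1-x^k$. So $x^k=1-t_k$ is a bounded run that does not converge, although the objective is coercive and semialgebraic.

**Example 2** (The condition $\sum\varphi_k=\infty$ is necessary). Let $X=\mathbb R^n$ and $n>T+2$, so that $V=\ker R\cap\ker A\ne\{0\}$. By (6), $\|\mathcal P_V\Delta_k\|\le a\sqrt n\,\lambda_k\varphi_k/2$. Fix any schedule as in Theorem 2(2) with summable steps. The $V$-component then moves a distance that is bounded independently of $x^0$. Since $Z_{\lambda,\eta}$ is finite, the limit is not stationary when $\|\mathcal P_Vx^0\|$ is large.

**Example 3** (The adaptive algorithms can cycle). Fix $q\in(0,\frac14)$ and an integer $r>4/q^2$. Let $n=r+1$, $\varphi=1$, $t=1/(6a)$ and $\chi=85/49$. With $u=(1,\dots,1,0)^\top$ and $v=(0,\dots,0,1)^\top$, put
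$$Q=qI-\frac{\chi-q}{r}(uv^\top+vu^\top),\qquad d=t(\chi u+v).$$
The eigenvalues of $Q$ lie in $(0,2q)$.

These quantities come from portfolio data. Take $\eta$ small, $\beta$ large and $\mu=(d-\eta e_n)/((1+\eta)\beta)$. Then
$$\Sigma=Q-(1+\eta)\mu\mu^\top-\eta e_ne_n^\top$$
is positive definite. Choose $R$ with sample mean $\mu$ and $R^\top R/T=\Sigma+\mu\mu^\top$. Then $B(x)=x+d-Qx$ and $\varphi L\le2\|Q\|<4q$.

Start from $x^0=0$. Then $B(x^0)=d$ and the threshold is $t$. The subproblem (4) is convex and $t+t/(1+at)^2=\chi t$, so $x^1=tu$. Next,
$$B(x^1)=t(1+\chi-q)(u+v),\qquad t(1+\chi-q)<1/(2a).$$
All entries equal the threshold, so $x^2=0$. Both adaptive algorithms therefore have period two. Only the first branch of (21), in which thresholding is continuous, is used. Since $q$ is arbitrary, no universal bound on $\varphi L$ restores convergence.

**Example 4** (Feasibility cannot be reached much faster). With $\alpha=1$ in (17), we still have $\sum\varphi_k=\infty$, and (18) gives $\|Ax^k-b\|=O(1/k)$. In general no schedule achieves a larger exponent.

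To see this, consider Theorem 2(3) with $\eta=\infty$. Suppose that the constraints need a nonzero multiplier at $x^*$, that is,
$$0\notin G=\nabla f(x^*)+\lambda\,\partial P_a(x^*)+\mathcal N_X(x^*).$$
Let $h$ be the point of least norm in the closed convex set $G$. For large $k$, the inclusions (16) hold with $y=x^*$. So (6) gives
$$\langle h,\Delta_k\rangle\le C\|Ax^k-b\|-s_k\|h\|^2/2.$$
Summing shows that $\sum_k\|Ax^k-b\|=\infty$. In particular, the convergence is not linear.

## 6 Conclusions

The fraction function leaves only finitely many stationary portfolios, with or without short-selling and with penalized or exact constraints. Together with a boundedness argument that does not use the objective, this makes IFPT and INFPT converge whenever their parameters do. Letting $\eta_k\to\infty$ with non-summable steps gives a stationary point of the constrained model in a single loop. Under a power schedule, rare random perturbations make the limit a strict local minimizer almost surely. We do not claim global optimality, and the exponent $\kappa$ in Theorem 2 is not explicit.
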